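# The Limits of Learning Twig Queries and Their Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

Staworko and Wieczorek showed that twig queries cannot be learned from positive and negative examples unless P = NP, because it is hard to decide whether a consistent query exists. They suggested two ways around this obstacle: letting the learner misclassify examples, and adding union to the query language. We study how far these suggestions lead.

We show that unions of Boolean *anchored* twig queries are learnable in polynomial time and data. Our main result is that anchoring cannot be dropped. Unless the polynomial hierarchy collapses to its third level, no polynomial algorithm exactly identifies all twig queries from polynomial characteristic samples. This holds even if the algorithm may return any union of twig queries and need not be consistent with its input. For algorithms with polynomial advice we find the exact assumption: unions of Boolean twig queries are learnable if and only if $\Sigma_2^p\subseteq \mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.

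## 1 Introduction

Twig queries are the tree-shaped core of XPath. They are built from labels, wildcards, child edges and descendant edges. Staworko and Wieczorek [13] proposed to infer them from annotated documents. Their learning algorithms must be *sound*, i.e., return a query that agrees with the examples whenever one exists. They must also be *complete*: every goal query has a small *characteristic sample* whose presence forces the right answer, whatever correct examples accompany it.

Several classes of anchored queries are learned in [13] from positive examples. With negative examples, soundness becomes NP-hard. This says nothing about completeness, and the conclusions of [13] suggest two remedies. The first is to tolerate misclassified examples. The second is to allow unions, for which consistency is easy to decide but learnability is left open.

**Example 1.** Every tree that satisfies $r/z/\!/e$ satisfies $r/z/e$ or $r/z/{\star}/{\star}$, yet neither of these two queries contains the first. In the presence of the unanchored query $r/z/{\star}/{\star}$, a descendant edge thus acts as a universally quantified bit. □

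We first show that the second remedy works where this phenomenon is absent. Unions of Boolean anchored twig queries are learnable in polynomial time and data from positive and negative examples (Theorem 3.3).

The main contribution is a lower bound for completeness alone (Theorem 6.3). Suppose a polynomial algorithm is complete for Boolean or unary twig queries, with polynomial characteristic samples of positive and negative examples. Then $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses. The algorithm may be unsound, it may return arbitrary unions, and its characteristic samples may be arbitrarily hard to compute. So, barring a collapse, the two remedies fail even when combined, as long as exact identification is required.

The usual arguments do not give this bound. Consistency is tractable for unions, and small characteristic samples exist if computation is free. Hardness of minimization does not suffice either, because the learner may return a query much larger than the goal. Moreover, the sample may simply spell out the goal query. Our proof exploits the fact that additional examples may spell out false candidates. We construct queries whose language is easy to decide, but for which every equivalent union of polynomial size tells the solution of an $\exists\forall$ formula apart from all other valuations.

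An assumption at this level of the hierarchy is necessary. If $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, then unions of Boolean twig queries are learnable (Theorem 7.2). For algorithms with advice, the two bounds match (Corollary 7.3).

Section 2 fixes the notions, and Section 3 treats anchored queries. Section 4 encodes solutions of a formula as queries, Section 5 hides them, and Section 6 derives the lower bound. Section 7 proves the converse. Sections 8 and 9 discuss related work and open questions.

## 2 Basic notions

**Trees and queries.** Trees are finite, rooted, unordered and labeled, and the root has depth 0. As in [13], the set of labels is infinite. Since we work with Turing machines, labels are binary strings, and the size $|\cdot|$ of an object is the length of its encoding, labels included.

A *Boolean twig query* is a tree whose nodes carry a label or the wildcard $\star$, and whose edges are child edges ($/$) or descendant edges ($/\!/$). An *embedding* into a tree maps root to root and preserves labels other than $\star$. It maps child edges to edges, and descendant edges to downward paths of positive length. It need not be injective. The language $\mathcal L(q)$ consists of the trees in which $q$ embeds.

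A *union* is a finite, possibly empty, set of twig queries, called its *disjuncts*. Its language is the union of their languages. The symbols $\subseteq$ and $\equiv$ compare languages. *Unary* queries and their examples have a selected non-root node, which embeddings must preserve. Queries are Boolean unless stated otherwise.

We use XPath notation. The query $q\wedge q'$ is obtained by merging two equally labeled roots. For $p\ge1$, the filter $\downarrow_p q$ is $[\star/\cdots/\star/q]$ with $p-1$ wildcards. It asks for a descendant at distance exactly $p$ whose subtree satisfies $q$. A *branch* of a query is a child of the root together with everything below it.

We reserve a label $\#$. An *instance* of $q$ is a tree obtained by changing wildcards to $\#$ and inserting zero or more $\#$-nodes into each descendant edge. Every instance of $q$ satisfies $q$.

The next fact is the canonical-model argument of Miklau and Suciu [11].

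**Lemma 2.1.** *If a twig query $q$ is not contained in a union $Q$, then $\mathcal L(q)\setminus\mathcal L(Q)$ contains a tree of size polynomial in $|q|+|Q|$.*

*Proof.* Embed $q$ in some $t\notin\mathcal L(Q)$. Form the instance $t'$ of $q$ with the path lengths of this embedding, using a label absent from $Q$ in place of $\#$. There is a map from $t'$ to $t$ that preserves the root, the edges and all other labels. Hence $t'\notin\mathcal L(Q)$.

Now shorten every inserted run of more than $|Q|+1$ nodes to $|Q|+1$ nodes. An embedding of a disjunct into the result would miss a node of each shortened run. Duplicating these nodes would give an embedding into $t'$. □

**Learning framework.** A *sample* is a finite nonempty set of trees, each signed $+$ or $-$. It is *consistent* with $Q$ if its positive trees are in $\mathcal L(Q)$ and its negative trees are not.

**Definition 1.** A class $\mathcal Q$ is *identifiable* if there is a polynomial algorithm $\mathsf{learner}$ with the following property.

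- **Completeness.** Every $q\in\mathcal Q$ has a consistent sample $CS_q$, of size polynomial in $|q|$, such that $\mathsf{learner}(S)$ is a union equivalent to $q$ for every sample $S\supseteq CS_q$ consistent with $q$.

The class is *learnable in polynomial time and data* [13] if the algorithm also has the following property.

- **Soundness.** On every sample it returns a consistent member of $\mathcal Q$, or NULL if there is none. □

*With advice* means that the algorithm also receives a polynomially long string that depends only on the length of its input.

A tree $t$ can itself be read as a twig query, and $t\in\mathcal L(Q)$ implies $t\subseteq Q$. So a sample $S$ is consistent with some union if and only if it is consistent with $\mathit{Pos}(S)$, the union of its positive trees.

## 3 Learning unions of anchored queries

A twig query is *anchored* if all its root-to-leaf paths are anchored in the sense of [13]. Explicitly, a wildcard that is neither the root nor a leaf is incident only to child edges, and a wildcard leaf is entered by a descendant edge.

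For $N\geq 1$, fix two distinct labels $\alpha_N=0^N0$ and $\beta_N=0^N1$. If a twig query $p$ uses neither, let $\mathit{gen}_N(p)$ be the tree obtained by changing wildcards to $\alpha_N$ and inserting a run of $N$ nodes labeled $\beta_N$ into each descendant edge. This construction comes from [13, Section 3.1]. It is injective and can be inverted in polynomial time.

Call $N$ *reliable* for $Q$ if $\mathit{gen}_N(p)\in\mathcal L(Q)$ implies $p\subseteq Q$ for all such $p$. The learner does not know which values are reliable, so it uses negative examples to discard the others.

> **algorithm** $\mathsf{learnerAnch}(S)$
> 1. $R:=\mathit{Pos}(S)$
> 2. **for** $N=1,\dots,|S|$ **do**
> 3. &emsp;$P:=\{p \mid \mathit{gen}_N(p)\text{ is positive in }S\}$
> 4. &emsp;**if** no member of $P$ accepts a negative tree of $S$ **then** add the anchored members of $P$ to $R$
> 5. **return** $R$ if it is consistent with $S$, and NULL otherwise

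**Lemma 3.1.** *If $Q$ is a union of anchored queries, then every $N>|Q|$ is reliable.*

*Proof.* We argue as in [13, Claim 1]. Embed a disjunct $q$ in $\mathit{gen}_N(p)$. The labels $\alpha_N,\beta_N$ are too long to occur in $q$, so the root and the labeled nodes of $q$ are mapped outside the inserted runs.

An inner wildcard lies on a path of child edges from the root or a labeled node down to a labeled node. This path is too short to cross a run, so the wildcard is also mapped outside the runs. A wildcard leaf mapped into a run can be moved to the node just below that run.

We obtain a map from $q$ to $p$ that preserves the root, the labels other than $\star$, child edges and ancestry. Hence $p\subseteq q$. □

**Lemma 3.2.** *If $N$ is not reliable for $Q$, then some $p$ of size polynomial in $|Q|$ witnesses this.*

*Proof.* Take any witness $p$ and embed a disjunct $q$ in $\mathit{gen}_N(p)$. Mark the nodes of $p$ in the image. Also mark both ends of every descendant edge whose run meets the image. At most $2|Q|$ nodes are marked, and the root is among them.

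Let $p'$ consist of the marked nodes. Join each non-root node to its nearest marked ancestor, by the original edge if that ancestor is its parent and by a descendant edge otherwise. Change labels absent from $Q$ to $\star$. Then $p\subseteq p'$, so $p'\not\subseteq Q$, and $q$ still embeds in $\mathit{gen}_N(p')$. □

**Theorem 3.3.** *Unions of Boolean anchored twig queries are learnable in polynomial time and data from positive and negative examples.*

*Proof.* The algorithm is polynomial. It is sound because $R$ is consistent with $S$ exactly when $\mathit{Pos}(S)$ is.

If $Q$ is empty, any negative example is a characteristic sample. Otherwise, put into $CS_Q$ the positive trees $\mathit{gen}_{|Q|+1}(q)$ for $q\in Q$. For each unreliable $N\le|Q|$, take a small witness $p$. Add the positive tree $\mathit{gen}_N(p)$ and a small negative tree from $\mathcal L(p)$, given by Lemma 2.1.

On any consistent extension of $CS_Q$, line 4 discards exactly the unreliable values. Hence $R\subseteq Q$. A disjunct without wildcards and descendant edges is already in $\mathit{Pos}(S)$. Any other disjunct forces $|S|>|Q|$, and is added for $N=|Q|+1$. Hence $R\equiv Q$. □

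## 4 Encoding solutions as queries

We now turn to the lower bound. Let $\varphi=\tau_1\vee\dots\vee\tau_m$ be a DNF formula over disjoint sets of variables $X=\{x_1,\dots,x_n\}$ and $Z$. We assume $n\ge2$ and, by repeating terms, $m>n$. Terms and valuations are viewed as consistent sets of literals, and $\tau_j^X,\tau_j^Z$ are the two parts of $\tau_j$.

A valuation $y$ of $X$ is a *solution* if for every valuation $\zeta$ of $Z$ there is a $j$ with $\tau_j\subseteq y\cup\zeta$. We shall represent each solution by a query that lies between two unions depending only on $\varphi$.

**Literals.** We use as labels $b,c,d,e$, the variables of $Z$, and the set $\Lambda$ of literals over $X$. Each literal has a filter:
$$\langle \ell\rangle=[\ell]\quad(\ell\in\Lambda),\qquad \langle\neg z\rangle=[z/e],\qquad \langle z\rangle=[z/\star/\star]\quad (z\in Z).$$
For a set $A$ of literals, $\langle A\rangle$ lists all their filters. We write $F$ for the list of all filters $[z/\!/e]$ with $z\in Z$.

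A tree node *shows* a literal if it satisfies its filter. By Example 1, a node that satisfies $F$ shows all literals of some valuation of $Z$.

A query node *fixes*

- $\ell\in\Lambda$, if it has a child edge to an $\ell$-node;
- $\neg z$, if it has a child edge to a $z$-node that has a child edge to an $e$-node;
- $z$, if it has a child edge to a $z$-node that has a grandchild, along edges of either kind.

Under any embedding, the image of a node shows every literal that the node fixes.

**The queries.** For a list of filters $f$, put
$$\mathit{lad}(f)=c/\!/d\langle\tau_1^Z\rangle/d\langle\tau_2^Z\rangle/\cdots/d\langle\tau_m^Z\rangle/b\,f.$$
For a valuation $y$ of $X$ and for $1\le j\le m$, define
$$r_y=\mathit{lad}(\langle y\rangle F),\qquad \psi_j=\mathit{lad}(\langle\tau_j\rangle).$$
Let $\Psi$ be the union of $\psi_1,\dots,\psi_m$. For $j\le n$, define
$$a_j=\mathit{lad}(\langle\Lambda\setminus\{x_j\}\rangle F)\wedge \mathit{lad}(\langle\Lambda\setminus\{\neg x_j\}\rangle F).$$

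The queries $a_{n+1},\dots,a_m$ all equal the following one, modeled on the disjunction gadget of [11]. Start with a path of child edges from a root labeled $c$ through nodes $d_1,\dots,d_{2m-1}$ labeled $d$.

- The middle node $d_m$ gets the filters $F$.
- Every other $d_h$ gets the filters of all literals over $Z$.
- For $1\le j\le m$, the node $d_{2m-j}$ gets a child edge to $b\langle\Lambda_j\rangle F$. Here $\Lambda_j$ consists of the literals in $\Lambda$ whose complement is not in $\tau_j$.

We call $d_{m-j+1},\dots,d_{2m-j}$, followed by this $b$-node, the *$j$-th window*. Its $j$-th node is $d_m$. For a valuation $y$ of $X$, we have $y\subseteq\Lambda_j$ if and only if $\tau_j^X\subseteq y$.

**Lemma 4.1.** *If $y$ is a solution, then $a_j\subseteq r_y\subseteq\Psi$ for all $j$.*

*Proof.* Under an embedding of $r_y$, the image of the $b$-node shows $y$ and some valuation $\zeta$ of $Z$. It therefore shows some $\tau_j$, and $\psi_j$ embeds.

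For $j\le n$, the valuation $y$ omits $x_j$ or $\neg x_j$. So one of the two conjuncts of $a_j$ is contained in $r_y$.

Under an embedding of $a_m$, the image of $d_m$ shows some valuation $\zeta$. Choose $j$ with $\tau_j\subseteq y\cup\zeta$. Then $r_y$ embeds along the image of the $j$-th window. □

A learner need not return anything that resembles $r_y$, so we need a notion that applies to arbitrary queries. A *ladder* in a query is a path of child edges $u_1,\dots,u_m,v$, labeled $d,\dots,d,b$, in which each $u_h$ fixes all literals of $\tau_h^Z$.

**Definition 2.** A twig query *avoids* a valuation $y$ of $X$ if

- (A1) it has no path of child edges through $m+1$ nodes labeled $d$;
- (A2) no $b$-node fixes a literal over $Z$, or two complementary literals over $X$;
- (A3) no ladder ends in a node that fixes all literals of $y$. □

These conditions can be checked in polynomial time.

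**Lemma 4.2.** *If $y$ is the only solution and $r$ avoids $y$, then some instance of $r$ is outside $\mathcal L(\Psi)$.*

*Proof.* To each $d$-node and $b$-node $u$ of $r$ we assign a consistent set $O_u$ of literals over $Z$, none of which $u$ fixes.

The *rank* of a $d$-node $u$ is the number of nodes on the longest child-edge path of $d$-nodes ending in $u$. By (A1) it is some $h\le m$. Let $O_u$ consist of the literals of $\tau_h^Z$ that $u$ does not fix.

Suppose $v$ ends a ladder. By (A2) and (A3), the literals fixed by $v$ extend to a valuation $y_v\ne y$ of $X$. This is not a solution, so some $y_v\cup\zeta_v$ falsifies $\varphi$. Let $O_v$ consist of the complements of the literals in $\zeta_v$. For the remaining $b$-nodes, let $O_v=\emptyset$.

We form an instance $t$ as follows. If a $z$-node is attached by a child edge to a node $u$ with $z\in O_u$, we insert nothing into the descendant edges leaving that $z$-node. Into every other descendant edge we insert one node.

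In $t$, no node $u$ shows a literal of $O_u$. Indeed, if $z\in O_u$, then the $z$-children of $u$ have no grandchildren in $r$ and acquire none in $t$. If $\neg z\in O_u$, then $z\notin O_u$, so they acquire no $e$-child.

Suppose $\psi_j$ embeds in $t$. Its path $d,\dots,d,b$ is mapped onto a path of child edges of $r$, because all descendant edges leaving $d$-nodes were subdivided. By (A1), the $h$-th node of this path has rank $h$. It shows $\tau_h^Z$, so it fixes $\tau_h^Z$. The path is therefore a ladder. Its last node $v$ shows all of $\tau_j$, but it shows only literals of $y_v\cup\zeta_v$. This contradicts the choice of $\zeta_v$. □

**Lemma 4.3.** *If $y$ is not a solution, then there are instances $t_j$ of $a_j$, for $1\le j\le m$, such that every twig query satisfied by all of them avoids $y$.*

*Proof.* Choose $\zeta$ such that $y\cup\zeta$ falsifies $\varphi$. In $t_1$, insert no nodes. In $t_2,\dots,t_n$, insert one node into every descendant edge. In $t_{n+1},\dots,t_m$, insert one node into the edge $z/\!/e$ in the filter of $d_m$ exactly when $z\in\zeta$, and insert nothing elsewhere. Then the literals over $Z$ shown by $d_m$ are exactly those of $\zeta$.

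Let $r$ embed in all these trees. The tree $t_1$ gives (A1). No $b$-node of $t_1$ shows a literal $z$, and no $b$-node of $t_2$ shows a literal $\neg z$. For $j\le n$, no $b$-node of $t_j$ shows both $x_j$ and $\neg x_j$. This gives (A2).

A ladder of $r$ is mapped onto some window of $t_m$, say the $j$-th. Its $j$-th node goes to $d_m$, so $\tau_j^Z\subseteq\zeta$. If its last node fixed all of $y$, then $y\subseteq\Lambda_j$, and so $\tau_j\subseteq y\cup\zeta$. This is impossible, which gives (A3). □

## 5 Hiding a solution

We now place $r_y$ in a context $G$ with two properties. The language of $G(r_y)$ can be decided without knowing the solution $y$. Nevertheless, every twig query that defines this language gives $y$ away.

### 5.1 The context

Put $H=2m+2$ and $U=a_1\wedge\psi_1\wedge\dots\wedge\psi_m$, and let $s$ be a new label. The query $B$ has a root labeled $s$, with the filters
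$$\downarrow_{H+p}U\quad\text{for } -(2m+1)\le p\le m,\ p\ne0,$$
$$\downarrow_{H+2m+1-j}\,a_j\quad\text{for }1\le j\le m.$$
We say that a node has *offset* $p$ if it lies $H+p$ levels deeper than the $s$-node. Thus $B$ supplies a $c$-node at every offset from $-(2m+1)$ to $2m$, except at offset 0.

Let $r$ be a query with root label $c$. Put $g_j=g_{m+j}=\psi_j$ for $1\le j\le m$, and $g_{2m+1}=r$. The query $G(r)$ is
$$\star/\!/u_0/u_1/\cdots/u_m/\!/B,$$
where $u_0,\dots,u_m$ are wildcards with the following filters:

- $u_0$ has $\downarrow_{H+m+i}\,g_i$ for $1\le i\le 2m$;
- $u_m$ has $\downarrow_{H+2m+1}\,g_{2m+1}$.

The *gap* of an embedding is the distance $\delta\ge1$ from the image of $u_m$ to the image of the $s$-node. Counting levels gives
$$\text{with gap }\delta,\text{ the root of }g_i\text{ is mapped to offset }i-\delta. \tag{1}$$

We define a language that depends only on $\varphi$:
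$$K=\bigcup_{j=1}^m\mathcal L(G(\psi_j)).$$

**Example 2.** Let $m=3$. Then $B$ supplies $U$ at offsets $-7,\dots,-1$ and $1,2,3$, and supplies $a_3,a_2,a_1$ at offsets $4,5,6$. With gap 7, the query $r$ must be matched at offset 0, where $B$ supplies nothing. But the path $u_0,\dots,u_3$ can slide down to gap 4, 5 or 6. After that, offset 0 has to satisfy only $\psi_1$, $\psi_2$ or $\psi_3$, respectively. □

**Lemma 5.1.** *If $a_j\subseteq r\subseteq\Psi$ for all $j$, then $\mathcal L(G(r))=K$.*

*Proof.* The inclusion $\mathcal L(G(r))\subseteq K$ follows from $r\subseteq\Psi$. For the other inclusion, note that $U\subseteq g_i$ for every $i\le 2m+1$. Take an embedding of $G(\psi_j)$ with gap $\delta$. We keep the image of $B$ and construct an embedding of $G(r)$.

*Case $\delta\le 2m$.* Keep the images of $u_0,\dots,u_m$ and of the filters of $u_0$. By (1), $r$ is needed at an offset between 1 and $2m$. There $B$ supplies $U$ or one of $a_1,\dots,a_m$, and each of these is contained in $r$.

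*Case $\delta\ge 2m+2$.* Slide $u_0,\dots,u_m$ towards the $s$-node until the gap is $2m+2$. All required offsets are now between $-(2m+1)$ and $-1$, where $B$ supplies $U$.

*Case $\delta=2m+1$.* The given embedding provides a node $v$ at offset 0 that satisfies $\psi_j$ and lies below the image of $u_m$. Slide the path down by $m+1-j\le m$ levels, so that the gap becomes $m+j$. The new image of $u_0$ is an old image of one of $u_1,\dots,u_m$, so it is an ancestor of $v$. Match $g_{m+j}=\psi_j$ at $v$. All other required offsets are nonzero and lie between $1-2m$ and $m$, where $B$ supplies $U$. □

### 5.2 Reading the solution from a query

Put $D=3m+2$. This is the depth of the $s$-node when $u_0$ is at depth 1 and the gap is $2m+1$.

**Definition 3.** Let $y$ be a valuation of $X$. A *$y$-layout* of a twig query $q$ assigns a depth to each node of $q$ so that

1. the root has depth 0, and the depth grows by exactly 1 along child edges and by at least 1 along descendant edges;
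2. every $s$-node has depth $D$;
3. for every $c$-node of depth $D+H$, the subquery rooted there avoids $y$. □

The existence of a $y$-layout can be decided in polynomial time. We compute bottom-up, for each node and each depth in $\{0,\dots,D+H\}$, whether the subquery at that node can be laid out from that depth. From any larger depth, it can be laid out exactly when it has no $s$-node.

**Lemma 5.2.** *If $y$ is the only solution and $q$ has a $y$-layout, then $\mathcal L(q)\not\subseteq K$.*

*Proof.* Take the instance of $q$ with the depths of the layout. Replace the subtree at each $c$-node of depth $D+H$ by an instance of the corresponding subquery that lies outside $\mathcal L(\Psi)$. Such an instance exists by Lemma 4.2. These subqueries contain no $s$-nodes.

The resulting tree $t$ satisfies $q$. All its $s$-nodes have depth $D$, and no subtree rooted at depth $D+H$ satisfies $\Psi$.

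An embedding of $G(\psi_j)$ in $t$ would have gap $\delta\le D-(m+1)=2m+1$. By (1), it would map the root of $g_\delta$ to depth $D+H$. But in $G(\psi_j)$, every $g_\delta$ is a disjunct of $\Psi$. Hence $t\notin K$. □

**Lemma 5.3.** *Suppose that $\varphi$ has a solution and that $y$ is not one. There are trees $E_1,\dots,E_m\in K$, with root label $\#$, such that every twig query satisfied by all of them has a $y$-layout.*

*Proof.* Take $t_1,\dots,t_m$ from Lemma 4.3. Remove the filter of $u_m$ from $G$. Let $E_j$ be an instance of the remaining query in which $u_0$ has depth 1, the gap is $j$, and the copy of $a_i$ at offset $2m+1-i$ is instantiated as $t_i$ for every $i$. These trees have three properties.

- (a) The only node of depth 1 is $u_0$. The only $s$-node has depth $m+1+j<D$.
- (b) No $c$-node in the subtree of $u_1$ has offset 0.
- (c) The only $c$-node of depth $D+H$ is the root of $t_j$.

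For (c), note that depth $D+H$ is offset $2m+1-j$, and that the $c$-nodes in the filters of $u_0$ have depth at most $D+H-1$. By Lemma 4.1, $t_j$ satisfies some $\psi_l$. It lies at the distance required by the removed filter, so $E_j$ satisfies $G(\psi_l)$ and belongs to $K$.

Let $q$ have an embedding $\lambda_j$ in $E_j$ for each $j$.

**Claim.** *Suppose $\lambda_j(w)$ has depth at least 2. Give the nodes of the subquery at $w$ their depths under $\lambda_j$. After a suitable nonnegative constant is added to all these depths, every $s$-node has depth $D$ and no $c$-node has depth $D+H$.*

If the subquery has no $s$-node, add $D+H$. Otherwise $\lambda_j(w)$ lies on the path from $u_1$ to the $s$-node, so the whole subquery is mapped into the subtree of $u_1$. Add $D-(m+1+j)$, and apply (a) and (b). This proves the claim.

We lay out each branch of $q$ separately. Let $w_0$ be its top node. If some $\lambda_j(w_0)$ has depth at least 2, then $w_0$ is entered by a descendant edge, and the claim handles the whole branch.

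Otherwise, let $W$ be the set of nodes reachable from $w_0$ along child edges, including $w_0$. Each node of $W$ has the same depth under all $\lambda_j$, and we assign it that depth. By (a), $W$ contains no $s$-node. By (c), a $c$-node of $W$ at depth $D+H$ is mapped by each $\lambda_j$ to the root of $t_j$. Its subquery is thus satisfied by all $t_j$, and so avoids $y$.

The rest of the branch consists of subqueries attached to $W$ by descendant edges. We lay them out by the claim with $j=1$. This can only lengthen those edges. □

## 6 Hardness of identification

The language $K$ is a union of $m$ twig queries that do not mention any solution. To make unions useless, we intersect many copies of it.

Let $k=m|\varphi|$. Make $k$ copies of the construction over pairwise disjoint sets of labels $\Gamma_1,\dots,\Gamma_k$. The label $\#$ is shared and belongs to none of these sets. We mark the objects of the $i$-th copy with a superscript $i$, and put
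$$K^*=\bigcap_{i=1}^kK^i,\qquad q_y=\bigwedge_{i=1}^kG^i(r^i_y).$$
Given $\varphi$, membership in $K^*$ can be decided in polynomial time. The query $q_y$ has size polynomial in $|\varphi|$. By Lemmas 4.1 and 5.1, $\mathcal L(q_y)=K^*$ for every solution $y$.

A union *excludes* $y$ if one of its disjuncts has a $y$-layout with respect to one of the copies. This too can be decided in polynomial time.

**Lemma 6.1.** *Let $y^*$ be the only solution. Let $Q$ be a union with fewer than $2^{|\varphi|}$ disjuncts and $\mathcal L(Q)=K^*$. Then $Q$ excludes $y$ if and only if $y\ne y^*$.*

*Proof.* Every disjunct is contained in every $K^i$. By Lemma 5.2, $Q$ does not exclude $y^*$.

Let $y\ne y^*$, and take the trees of Lemma 5.3 in every copy. For each tuple $(j_1,\dots,j_k)\in\{1,\dots,m\}^k$, merge the roots of $E^1_{j_1},\dots,E^k_{j_k}$. All $m^k$ resulting trees belong to $K^*$.

For a disjunct $q$, let $q^i$ consist of its root and those branches that contain a label from $\Gamma_i$. Put $J_i(q)=\{j\mid E_j^i\in\mathcal L(q^i)\}$. If $q$ accepts the tree of $(j_1,\dots,j_k)$, then the branches of $q^i$ are mapped into $E^i_{j_i}$. Hence $j_i\in J_i(q)$ for all $i$.

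If every $J_i(q)$ misses some value, then $q$ accepts at most a fraction $(1-1/m)^k<2^{-|\varphi|}$ of the $m^k$ trees. Since $Q$ accepts them all, we have $J_i(q)=\{1,\dots,m\}$ for some disjunct $q$ and some $i$.

By Lemma 5.3, $q^i$ has a $y$-layout with respect to copy $i$. The other branches of $q$ contain neither $s^i$ nor $c^i$, so the layout extends to $q$. □

A learner can therefore arbitrate between two candidate solutions, provided the right one comes with a characteristic sample. We turn this into an algorithm by a tournament argument in the style of Ko [10] and Cai [3]. We use two known results.

- **Uniform generation** [1]. For every NP witness relation there is a randomized polynomial algorithm with an NP oracle that, on an input with a witness, outputs one with at least constant probability. Conditioned on success, the witness is uniformly distributed.
- **Isolation** [16]. Given $n$, one can sample in polynomial time a system of parity constraints such that, for every nonempty $Y\subseteq\{0,1\}^n$, exactly one element of $Y$ satisfies it with probability $\Omega(1/n)$.

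**Lemma 6.2.** *If Boolean twig queries are identifiable, then a randomized polynomial algorithm with an NP oracle finds, with probability at least $1/2$, the solution of any $\varphi$ that has exactly one.*

*Proof.* Fix a polynomial in $|\varphi|$ that bounds the size of $CS_{q_y}$ for all $y$. A *proposal* is a pair $(S,y)$, where $y$ is a valuation of $X$ and $S$ is a sample within this size bound whose signs agree with $K^*$. Proposals can be recognized in polynomial time. There are at most $2^\ell$ of them, for some $\ell$ polynomial in $|\varphi|$.

Say that $(S,y)$ *beats* $(S',y')$ if $\mathsf{learner}(S\cup S')$ is a union that excludes $y'$ and does not exclude $y$. We pass samples to the learner in a canonical order. The relation is then asymmetric, and it can be decided in polynomial time.

Let $y^*$ be the solution, and let $\mu^*=(CS_{q_{y^*}},y^*)$. For every proposal $(S',y')$, the sample $CS_{q_{y^*}}\cup S'$ is consistent with $q_{y^*}$. On this sample the learner returns a union that defines $K^*$. The union has polynomial size, so it has fewer than $2^{|\varphi|}$ disjuncts once $\varphi$ is large enough. Smaller formulas are solved directly. By Lemma 6.1, $\mu^*$ beats every proposal with $y'\ne y^*$.

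The algorithm maintains a pool, which initially holds all proposals. In each round, it draws a uniformly random $\mu$ from the pool and keeps only the proposals that beat $\mu$. The pool is represented by the list of drawn proposals. Membership in it can be decided in polynomial time, so uniform generation applies. Repetition makes the probability of a failed draw exponentially small.

By asymmetry, each round at least halves the expected size of the pool. So the pool is empty after $\ell+2$ rounds with probability at least $3/4$, apart from failed draws. In that case $\mu^*$ was removed, and hence some drawn proposal contains $y^*$. The algorithm recognizes it by testing each drawn valuation with the oracle. □

**Theorem 6.3.** *If the class of Boolean twig queries or the class of unary twig queries is identifiable, then $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$. If it is identifiable with advice, then $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. In both cases $\mathrm{PH}=\Sigma_3^p$.*

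*Proof.* Consider the $\Sigma_2^p$-complete problem of deciding $\exists X\,\forall Z\;C(X,Z)$ for a circuit $C$. Conjoin random parity constraints on $X$ to $C$. Then convert the result to a DNF formula $\varphi$ by introducing universally quantified variables for the gates. The formula says that some gate has a wrong value or that the output is true. This conversion preserves the set of solutions.

If the sentence is true, then $\varphi$ has exactly one solution with probability $\Omega(1/n)$, and Lemma 6.2 applies. We accept only after the oracle has verified a solution, so false sentences are never accepted. Repetition gives $\Sigma_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}$.

If the learner uses advice, we supply its advice for all relevant input lengths. In either case, amplifying and fixing the random bits gives $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [9] states that $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$ implies $\mathrm{PH}=\Sigma_2^p$, and it holds relative to every oracle. Relative to SAT, it yields $\mathrm{PH}=\Sigma_3^p$.

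For unary queries, attach a selecting wildcard to the root of $q_y$ by a child edge. For a solution $y$, the positive examples are the trees of $K^*$ with a selected child of the root. Signs can therefore still be computed from $\varphi$. Forgetting the selecting nodes in any equivalent unary union gives a Boolean union that defines $K^*$. The proof of Lemma 6.2 then applies to that union. □

Every twig query is a union with one disjunct. Also, a learner from positive examples can be run on any sample by ignoring the negative ones. We obtain the following.

**Corollary 6.4.** *Unless $\mathrm{PH}=\Sigma_3^p$, unions of twig queries are not learnable in polynomial time and data from positive and negative examples, and twig queries are not so learnable from positive examples. Both statements hold for Boolean and for unary queries.*

## 7 Necessity of the assumption

We now describe a learner for arbitrary unions of Boolean twig queries. It uses an oracle from the polynomial hierarchy and follows the halving method of [2].

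By Lemma 2.1, there is a polynomial $\pi$ such that any two inequivalent unions of size at most $n$ differ on a tree of size at most $\pi(n)$. Call such trees *$n$-small*. For a set $R$ of signed trees, let $V_n(R)$ be the set of unions of size at most $n$ that are consistent with $R$. By Stockmeyer's approximate counting theorem [15], a deterministic polynomial algorithm with a $\Sigma_2^p$ oracle computes a number $A_n(R)$ with
$$|V_n(R)|\le A_n(R)\le1.1\,|V_n(R)|.$$

A *committee* is a list of $18\pi(n)+19$ unions of size at most $n$. It signs trees by majority vote. It is *balanced* for $R$ if adding to $R$ any $n$-small tree, signed against the vote, leaves $A_n$ at no more than $3/4$ of its previous value.

**Lemma 7.1.** *If $V_n(R)\ne\emptyset$, then a balanced committee exists.*

*Proof.* Draw the members independently and uniformly from $V_n(R)$. Suppose more than $2/3$ of $V_n(R)$ give a tree the same sign. By Hoeffding's inequality, the vote differs from this sign with probability at most $\exp(-\pi(n)-1)$. There are fewer than $2^{\pi(n)+1}$ $n$-small trees, so for some committee this never happens. Any sign opposite to its vote is then supported by at most $2/3$ of $V_n(R)$, and $1.1\cdot 2/3<3/4$. □

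Below, "first" refers to the length-lexicographic order of encodings.

> **algorithm** $\mathsf{learnerUnion}(S)$
> 1. **for** $n=1,\dots,|S|$ **do**
> 2. &emsp;$R:=\emptyset$
> 3. &emsp;**while** $V_n(R)\ne\emptyset$ **do**
> 4. &emsp;&emsp;$C:=$ the first committee balanced for $R$
> 5. &emsp;&emsp;**if** an $n$-small example of $S$ contradicts $C$ **then** add the first such example to $R$ and go to line 3
> 6. &emsp;&emsp;$Q_n:=$ the first union of size at most $n$ that agrees with $C$ on all $n$-small trees, if there is one
> 7. &emsp;&emsp;**if** $Q_n$ exists and is consistent with $S$ **then return** $Q_n$, **else** leave the while loop
> 8. **return** $\mathit{Pos}(S)$ if it is consistent with $S$, and NULL otherwise

**Theorem 7.2.** *If $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, then unions of Boolean twig queries are learnable in polynomial time and data. If $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$, then they are learnable with advice.*

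*Proof.* The algorithm is sound. Since the committees are balanced, the while loop makes $O(n)$ iterations.

Fix a goal $Q$. Imagine running the stages $n=1,2,\dots$ on the infinite set of all trees, signed according to $Q$. In stage $|Q|$, the goal never leaves $V_n(R)$. So if that stage is reached, it ends with a committee that agrees with $Q$ on all $n$-small trees, and it produces $Q_n\equiv Q$.

Let $CS_Q$ contain the following examples:

- all examples chosen in line 5 during this run;
- a small counterexample to each $Q_n\not\equiv Q$ produced in the run;
- one example of size at least $|Q|$ and polynomial in $|Q|$.

This sample has polynomial size. On every consistent extension, the algorithm repeats exactly the same run. It is therefore complete.

It remains to remove the oracle. Lines 3, 4 and 6 compute functions of $n$ and $R$ alone, in polynomial time with an oracle from a fixed level of the hierarchy. If $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, then $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$, so a SAT oracle suffices. The polynomially many formulas queried during the run depend only on $Q$.

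We now answer "satisfiable" exactly when some label occurring in $S$, read as a bit string, is a satisfying assignment. For each satisfiable formula of the run, we add to $CS_Q$ a correctly signed one-node tree labeled with such an assignment. No example can make an unsatisfiable formula appear satisfiable. So all answers are correct on every consistent extension of $CS_Q$.

On other samples the answers may be wrong. We impose a polynomial time limit and jump to line 8 if it is exceeded or an intermediate result is malformed. The consistency checks in lines 7 and 8 preserve soundness.

If $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$, then $\mathrm{PH}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$ by induction on the level. The same argument applies when the learner's advice lists the advice of the three subroutines for all input lengths it may need. □

Theorems 6.3 and 7.2 together give an exact characterization.

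**Corollary 7.3.** *The following are equivalent:*

1. *Boolean twig queries are identifiable with advice.*
2. *Unions of Boolean twig queries are learnable in polynomial time and data with advice.*
3. $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$.

## 8 Related work

The framework of [13] descends from de la Higuera's characteristic samples [8] and is close to the teaching model of Goldman and Mathias [7]. The lower bounds of [13] concern consistency. Cohen and Weiss [4] study the consistency problem for tree patterns over example graphs. Bounds of this kind do not constrain a learner that may be unsound.

In later work, Staworko and Wieczorek [14] showed that characterizing a twig query uniquely may require exponentially many examples, while polynomially many suffice for anchored queries. Fortin et al. [6] prove related bounds for temporal queries. A characteristic sample has to convince only one algorithm, and need not rule out every other query. Indeed, by Theorem 7.2, an unconditional proof that Boolean twig queries are not identifiable would separate P from NP.

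The closest construction to ours is due to Czerwiński, Martens, Niewerth and Parys [5], who proved that minimization of tree patterns is $\Sigma_2^p$-complete. We owe to them the idea of a context whose language is unchanged while a subpattern varies between two bounds. Their bounds are single patterns, so either bound can replace the subpattern at polynomial cost, which a learner can afford. In Lemma 5.1 both bounds are unions, and Lemma 6.1 applies to every equivalent union with fewer than $2^{|\varphi|}$ disjuncts. Encoding truth values by path lengths, and disjunction by a sliding window, are ideas of Miklau and Suciu [11].

On the complexity side, Lemma 6.2 adapts Ko's tournament argument for selective sets [10] and the sampling approach in Cai's proof of $\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [3]. Section 7 combines three known techniques. Halving by majority vote is from [2], and replaying a query learner from a sample is from [7]. Replacing an NP oracle by supplied witnesses follows the proof of $\mathrm P^{\mathrm{NP}}\subseteq\mathrm S_2^p$ [12].

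## 9 Conclusions and future work

Adding union makes Boolean anchored twig queries learnable from positive and negative examples. For unrestricted twig queries there is a second obstacle, independent of consistency. Unless the polynomial hierarchy collapses, completeness itself cannot be achieved in polynomial time and data, even with unions as hypotheses.

Our hard queries branch, and they use a number of labels that grows with the formula. We do not know whether unions of unanchored path queries are learnable, or whether the lower bound holds over a fixed alphabet. The proof of Lemma 6.1 also depends on the hypothesis being a flat union, since $K^*$ has a short description once unions may occur inside filters. Whether twig queries become identifiable with such hypotheses remains open.
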